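\documentclass[aps,pre,onecolumn]{revtex4-2}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\bfc}[1]{\mathsf{b}(#1)}
\newcommand{\dg}[1]{\mathsf{d}(#1)}
\newcommand{\card}[1]{\lvert #1\rvert}
\newcommand{\Gs}{\mathcal{G}}
\newcommand{\Gb}{G_{\mathrm{b}}}
\newcommand{\Ge}{G_{\mathrm{e}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\begin{document}

\title{Markov chains on bipartite graphs with fixed degrees and number of
butterflies\\ may need to rewire every edge in one step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Markov Chain Monte Carlo samplers explore a graph ensemble by rewiring some
edges at each step. For bipartite graphs with fixed degree sequences and a fixed
number of butterflies ($K_{2,2}$ bi-cliques), Preti, De Francisci Morales, and
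Riondato proved that no constant number of edges per step connects every
ensemble. Their lower bound has order $\sqrt m$ for graphs with $m$ edges, and
they left open how many edges suffice. We determine the worst case exactly for
large $m$. For every sufficiently large $m$, we construct an ensemble of graphs
with $m$ edges that splits into two nonempty classes such that graphs from
different classes have no edge in common. Any irreducible chain on this ensemble
must have a transition that rewires all $m$ edges. The obstruction persists if
the chain may gain any number of butterflies, or lose up to a small constant
times $m$ of them. The constants in this construction are large, so we also give
an elementary infinite family, starting from a few nodes, in which one graph
cannot be left without rewiring more than $m-\sqrt{2m}$ edges.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

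To decide whether a feature of an observed network is significant, one compares
the network with random graphs from a null model. A micro-canonical null model
is an ensemble $(\Gs,\pi)$, where $\Gs$ contains the graphs that agree exactly
with the observed one on some chosen characteristics, and $\pi$ is a
distribution on $\Gs$. Samples are usually produced by Markov Chain Monte Carlo
(MCMC) methods, which start at the observed graph and repeatedly rewire a few of
its edges~\cite{fosdick}. Such a method can be correct only if its moves connect
the state space.

For bipartite graphs, moves of two edges are enough when the degree sequences
are fixed~\cite{ryser}, and also when the joint degree matrix is
fixed~\cite{czabarka,alice}. Tabourier, Roth, and Cointet~\cite{tabourier}
proposed larger moves to handle richer constraints. Nishimura~\cite{nishimura}
gave small unipartite ensembles, with fixed degrees and number of triangles,
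that the usual swaps do not connect. Coons and Zucal~\cite{coons} proved lower
bounds on the size of Markov moves for a different constraint, the Forman--Ricci
curvature. The work closest to ours is that of Preti, De Francisci Morales, and
Riondato~\cite{preti}, who showed that moves of bounded size do not suffice when
the degree sequences and the number of butterflies are fixed. We show that, in
the worst case and for a large number of edges, nothing short of replacing the
whole edge set suffices.

We use the notation of Ref.~\cite{preti}. A bipartite graph $G\doteq(L,R,E)$ has
labeled left nodes $L$, labeled right nodes $R$, and edges
$E\subseteq L\times R$. We write $\Gamma(v)$ for the set of neighbors of a node
$v$, and $\dg{v}\doteq\card{\Gamma(v)}$ for its degree. Two graphs on the same
nodes have the same \emph{degree sequences} if each node has the same degree in
both. The \emph{height} of a set of nodes is its number of left nodes, and its
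\emph{width} is its number of right nodes.

\begin{definition}[Butterfly]
A \emph{butterfly} consists of two left nodes and two right nodes with all four
edges between them. The number of butterflies in $G$ is
\[
  \bfc{G}=\sum_{\{u,v\}\subseteq L,\ u\ne v}
  \binom{\card{\Gamma(u)\cap\Gamma(v)}}{2}.
\]
\end{definition}

From now on, a \emph{state space} $\Gs$ is the set of all bipartite graphs with
given degree sequences and a given number of butterflies. The moves are the
$q$-edge bipartite swap operations of Ref.~\cite{preti}.

\begin{definition}[$q$-BSO]
A \emph{$q$-BSO}, or a BSO of \emph{size} $q$, deletes $q$ distinct edges
$(u_1,a_1),\dotsc,(u_q,a_q)$ and inserts the pairs $(u_j,a_{\sigma(j)})$,
$1\le j\le q$. Here $\sigma$ is a permutation for which these pairs are distinct
and none of them was an edge before the operation.
\end{definition}

A BSO preserves all degrees. Conversely, if two graphs have the same degree
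sequences, each node meets as many edges that belong only to the first as edges
that belong only to the second. This gives the following
fact~\cite[App.~C]{preti}.

\begin{fact}\label{fact:bso}
If $(L,R,E')$ and $(L,R,E'')$ are distinct and have the same degree sequences,
then some BSO transforms the first into the second, and every such BSO has size
$\card{E'\setminus E''}$.
\end{fact}

Thus every degree-preserving move is a BSO, including the trades of the
Curveball algorithm~\cite{strona}.

\section{Connectivity of the state space}\label{sec:conn}

Let $q^*_{\Gs}$ be the least $q\ge0$ such that any two graphs of $\Gs$ are
joined by a sequence of BSOs of size at most $q$ that never leaves $\Gs$. Let
$q^*(m)$ be the maximum of $q^*_{\Gs}$ over the state spaces whose graphs have
$m$ edges. Fact~\ref{fact:bso} gives the trivial bound $q^*(m)\le m$.

Theorem~1 of Ref.~\cite{preti} states that $q^*(m)$ is unbounded. Its proof uses
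graphs with $\Theta(s^2)$ edges and gives the lower bound $2(s-1)$, which has
order $\sqrt m$. This leaves room for a sampler whose moves grow with the graph
but involve only a vanishing fraction of its edges. Is there any general upper
bound better than the trivial one?

A simple example already rules out a vanishing fraction. Fix integers $s,t\ge1$.
Let $L$ have $s+1$ \emph{light} nodes of degree $t$ and $s$ \emph{heavy} nodes
of degree $t+1$. Let $R$ have $t+1$ light nodes of degree $s$ and $t$ heavy
nodes of degree $s+1$. The number of edges is $m=2st+s+t$. Here are two ways to
realize these degrees.
\begin{itemize}
\item In $G_0$, each light node is adjacent to all heavy nodes of the other
side. This graph is the disjoint union of $K_{s+1,t}$ and $K_{s,t+1}$.
\item For light nodes $x\in L$ and $y\in R$, the graph $G_{x,y}$ has a
$K_{s+1,t+1}$ without the edge $(x,y)$ on $x$, $y$, and the heavy nodes. It has
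a $K_{s,t}$ on the other light nodes.
\end{itemize}

\begin{proposition}\label{prop:example}
The state space that contains $G_0$ consists exactly of $G_0$ and the
$(s+1)(t+1)$ graphs $G_{x,y}$. Every BSO from $G_0$ to another graph of this
space has size $2st=m-s-t$.
\end{proposition}

The proof is in Appendix~\ref{app:example}. For $s=t=2$, the graphs have ten
nodes and twelve edges, and eight edges must move together. Whenever $s=t$, more
than $m-\sqrt{2m}$ edges must move together. A chain with smaller moves that
starts at $G_0$ stays there forever.

In this example $s+t$ edges can still stay in place. Our main result, proved in
Appendix~\ref{app:proofs}, shows that in other state spaces none can.

\begin{theorem}\label{thm:main}
There are absolute constants $N$ and $m_0$ such that, for every integer
$m\ge m_0$, there exist two non-isomorphic bipartite graphs $\Gb$ and $\Ge$ with
$N$ left nodes, $m$ edges, the same degree sequences, and $\bfc{\Gb}=\bfc{\Ge}$,
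for which the following holds. If a sequence of BSOs transforms $\Gb$ into a
graph isomorphic to $\Ge$, and every graph along the sequence has at least
$\bfc{\Gb}-m/(4N)$ butterflies, then one of the BSOs has size $m$.
\end{theorem}

The theorem applies in particular to sequences that preserve the number of
butterflies exactly, so the trivial upper bound is attained.

\begin{corollary}\label{cor:main}
For every $m\ge m_0$, it holds that $q^*(m)=m$.
\end{corollary}

The proof has two steps. The number of butterflies forces every graph along the
sequence to have four connected components. The degree sequences then allow only
two ways to divide the nodes among four components, and no left node shares a
component with the same right node in both.

We now describe the graphs. Subscripts range over $\{0,1,2,3\}$ and are added
modulo $4$. The left nodes are divided into eight sets $A_i,X_i$, and the right
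nodes into eight sets $B_i,Y_i$. Define the \emph{blocks}
\[
  P_i\doteq A_i\cup X_i\cup B_i\cup Y_i,\qquad
  Q_i\doteq A_i\cup X_{i+1}\cup B_{i+2}\cup Y_{i+3}.
\]
The $P_i$ partition the nodes, and so do the $Q_i$. Their intersections are
\begin{equation}\label{eq:table}
\begin{array}{c|cccc}
     & Q_0 & Q_1 & Q_2 & Q_3\\ \hline
 P_0 & A_0 & Y_0 & B_0 & X_0\\
 P_1 & X_1 & A_1 & Y_1 & B_1\\
 P_2 & B_2 & X_2 & A_2 & Y_2\\
 P_3 & Y_3 & B_3 & X_3 & A_3
\end{array}
\end{equation}
so each $P_i\cap Q_j$ lies entirely in $L$ or entirely in $R$.

The nodes of the $X_i$ and $Y_i$ are \emph{special}, and the others are
\emph{ordinary}. An \emph{item} is either a single special node or one of the
eight sets $A_i,B_i$. Each item $I$ receives a weight $\lambda(I)$. The
\emph{imbalance} of a union of items is the total weight of its left items minus
the total weight of its right items. Finally, set
\begin{equation}\label{eq:offsets}
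  (o_0,o_1,o_2,o_3)\doteq(0,3,6,9),\qquad
  (r_0,r_1,r_2,r_3)\doteq(1,7,13,7),
  \qquad\text{so that}\quad r_{i+1}-r_i=o_{i+2}-o_i .
\end{equation}

\begin{proposition}\label{prop:graphs}
There are absolute integer constants $H>200$ and $K>36H+300$ such that, for
every sufficiently large $m$, there exist integers $W\ge K$ and $c\ge0$,
positive integer weights $\lambda$, and graphs $\Gb$ and $\Ge$ with $m$ edges
that have the following properties.
\begin{enumerate}
\item $\card{X_i}=\card{Y_i}=r_i$, $\card{A_i}=K+o_i-r_i$, and
$\card{B_i}=W+o_i-r_i$.
\item Every weight is at most $H-200$. Any union of items whose imbalance is at
most $3000$ in absolute value is a union of blocks $P_i$ or a union of blocks
$Q_i$.
\item Both graphs have the following degrees. A special node $x\in L$ has degree
$W-\lambda(x)$, and a special node $y\in R$ has degree $K-\lambda(y)$. Let
\[
  e_i\doteq H+\lambda(A_i)-o_ir_{i+1},\qquad
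  f_i\doteq H+\lambda(B_i)-o_ir_{i+1}.
\]
In $A_i$, there are $e_i$ nodes of degree $W+o_i-1$ and $c$ nodes of degree
$W+o_i-2$. The others, at least $K/4$ in number, have degree $W+o_i$. In $B_i$,
there are $f_i$ nodes of degree $K+o_i-1$ and $c$ nodes of degree $K+o_i-2$. The
others, at least $W/4$ in number, have degree $K+o_i$.
\item The connected components of $\Gb$ have node sets $P_0,\dotsc,P_3$, and
those of $\Ge$ have node sets $Q_0,\dotsc,Q_3$.
\item $\bfc{\Gb}=\bfc{\Ge}$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:generator} constructs these graphs. By property~1 and
Eq.~\eqref{eq:offsets}, each side has $28$ special nodes, $\card{L}=4K+18$,
$\card{R}=4W+18$, and
\begin{equation}\label{eq:shape}
  \text{a block that contains $A_i$ and $B_j$ has width $W+o_i$ and height
  $K+o_j$.}
\end{equation}

\section{Discussion}\label{sec:discussion}

With fixed degree sequences alone, two edges per step always connect the space.
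Corollary~\ref{cor:main} shows that one more scalar constraint raises the worst
case to all $m$ edges, once $m$ is large. On the state spaces of
Theorem~\ref{thm:main}, a Markov chain that keeps at least one edge in each
transition reaches disjoint sets of states from $\Gb$ and from $\Ge$. For any
target distribution $\pi$, one of these sets has probability at most $1/2$. From
the corresponding start, the chain remains at total variation distance at least
$1/2$ from $\pi$ at all times. Letting the chain visit graphs with more
butterflies, or with up to $m/(4N)$ fewer, does not connect the two starts.

Preti et al.\ asked whether moves of the size in their lower bound are also
sufficient, and suggested that larger ones might be needed~\cite{preti}.
Corollary~\ref{cor:main} settles the version of this question that asks for a
bound in terms of $m$ valid for all state spaces. We do not compute $q^*_{\Gs}$
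for their particular family.

Our results concern the worst case. The constants $N$ and $m_0$ are very large,
and the left degrees in Theorem~\ref{thm:main} grow linearly with $m$.
Proposition~\ref{prop:example} with $s=t$ shows that almost the same obstruction
occurs in small, nearly regular graphs, whose degrees have order $\sqrt m$.
Neither construction determines the move size needed when the degrees on both
sides are bounded by a constant.

\appendix

\section{Proofs}\label{app:proofs}

Theorem~\ref{thm:main} follows from Proposition~\ref{prop:graphs} and two
lemmas. The first builds on an observation used in Ref.~\cite{preti}: when two
left nodes share a huge neighborhood, the loss of one common neighbor destroys
many butterflies.

\begin{lemma}\label{lem:components}
Let $G'$ be a bipartite graph with $N\ge1$ left nodes and no isolated node. Let
$M$ and $D$ be positive integers with $M>4(N^2D+1)^2$. Suppose that all left
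degrees are at most $M$, and that any two left nodes in the same component,
distinct or not, have at least $M-D$ common neighbors. Then every graph $G$ with
the degree sequences of $G'$ and with $\bfc{G}\ge\bfc{G'}-M/4$ has the same
number of components as $G'$.
\end{lemma}

\begin{proof}
Let $S\doteq2(N^2D+1)$, so that $M>S^2$, $S\ge4$, and $S\ge2N$. Write
$\gamma_{uv}\doteq\card{\Gamma(u)\cap\Gamma(v)}$. Sums without a range are over
all ordered pairs $(u,v)\in L^2$, including those with $u=v$. In any bipartite
graph,
\[
  \sum\gamma_{uv}=\sum_{a\in R}\dg{a}^2,\qquad
  \sum\gamma_{uv}(\gamma_{uv}-1)=4\bfc{G}+\sum_{u\in L}\dg{u}(\dg{u}-1).
\]
Set $\Phi(G)\doteq\sum\gamma_{uv}(M-\gamma_{uv})$. By these identities, the
degree sequences determine both $\sum\gamma_{uv}$ and $\Phi(G)+4\bfc{G}$.

In $G'$, let $s_0\le N^2D$ be the sum of $M-\gamma_{uv}$ over the pairs that lie
in a common component. All other pairs have $\gamma_{uv}=0$. Hence
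$\Phi(G')\le Ms_0$, and $\sum\gamma_{uv}\equiv-s_0\pmod M$. It follows that, in
$G$,
\begin{equation}\label{eq:phi}
  \Phi(G)\le M(s_0+1),\qquad \sum\gamma_{uv}\equiv-s_0\pmod M .
\end{equation}

From now on we work in $G$. Let
$\delta_{uv}\doteq\min\{\gamma_{uv},M-\gamma_{uv}\}$. Let $s_+$ be the sum of
$\delta_{uv}$ over the pairs with $\gamma_{uv}>M/2$, and let $s_-$ be its sum
over the other pairs. Each term of $\Phi(G)$ equals
$\delta_{uv}(M-\delta_{uv})\ge M\delta_{uv}/2$, so Eq.~\eqref{eq:phi} gives
$s_++s_-\le S$. Also $\sum\gamma_{uv}\equiv s_--s_+\pmod M$. Thus $s_+-s_--s_0$
is a multiple of $M$ with absolute value at most $2S<M$, so it is zero.
Therefore
\[
  \Phi(G)=M(s_++s_-)-\sum\delta_{uv}^2\ge M(s_0+2s_-)-S^2>M(s_0+2s_--1).
\]
Together with Eq.~\eqref{eq:phi}, this forces $s_-=0$. Every $\gamma_{uv}$ is
then either zero or at least $M-S$.

If $\gamma_{uv}$ and $\gamma_{vw}$ are positive, then $\dg{v}\le M$ gives
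$\gamma_{uw}\ge M-2S>0$. Hence $\gamma_{uv}\ge M-S>M/2$ for any two left nodes
in the same component. Fix a component $C$ and a left node $u\in C$. The width
of $C$ is at least $\dg{u}\ge M-S$, and at most
\[
  \dg{u}+\sum_{v\in C\cap L}(\dg{v}-\gamma_{uv})\le M+s_+\le M+S .
\]
If $G$ has $g$ components, then $g\le N$, and $\card{R}$ differs from $gM$ by at
most $NS<M/2$. So $g$ is the integer nearest to $\card{R}/M$. The same argument
applies with $G=G'$.
\end{proof}

The second lemma uses only the degrees. Given a set $C$ of nodes, the
\emph{deficit} in $C$ of a left node is the width of $C$ minus the degree of the
node. The deficit of a right node is the height of $C$ minus its degree. If $C$
is a component, its left deficits and its right deficits have the same sum,
because both sums count the pairs of $(C\cap L)\times(C\cap R)$ that are not
edges.

\begin{lemma}\label{lem:rigid}
Assume properties 1--3 of Proposition~\ref{prop:graphs}, with $H>200$ and
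$W\ge K>36H+300$. If a graph with these degree sequences has four components,
then their node sets are either $P_0,\dotsc,P_3$ or $Q_0,\dotsc,Q_3$.
\end{lemma}

\begin{proof}
\emph{Step 1: the widths and heights.} Left degrees are at least $W-H$, and
right degrees are at least $K-H$. Each component therefore has width at least
$W-H$ and height at least $K-H$. Since there are four components, each has width
at most $W+3H+18$ and height at most $K+3H+18$.

Fix $i\in\{0,1,2,3\}$. Every $A_j$ has at least $K-7$ nodes. All nodes of $A_j$
with $j>i$, and at least $K/4$ nodes of $A_i$, have degree at least $W+o_i$. The
number of left nodes with degree at least $W+o_i$ is thus at least
\[
  (3-i)(K-7)+K/4>(3-i)(K+3H+18),
\]
where we used $K>36H+300$. These nodes meet at least $4-i$ components, so at
least $4-i$ components have width at least $W+o_i$. The four widths sum to
$4W+18$, so they are exactly $W+o_0,\dotsc,W+o_3$. The same argument with the
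sides exchanged shows that the heights are $K+o_0,\dotsc,K+o_3$ in some order.
Let $C_i$ be the component of width $W+o_i$, and let $K+o_{\tau(i)}$ be its
height. Then $\tau$ is a permutation.

\emph{Step 2: few ordinary nodes are displaced.} A node of $A_j$ has degree at
least $W+o_j-2$, so it lies in some $C_i$ with $i\ge j$. Call it
\emph{displaced} if $i>j$. For $i\in\{1,2,3\}$, the set $C_i\cup\dots\cup C_3$
has at most $(4-i)(K+9)$ left nodes. It contains $A_i\cup\dots\cup A_3$, which
has at least $(4-i)(K-7)$ nodes. So $C_i$ contains at most $16(4-i)$ displaced
left nodes, and there are at most $96$ in total. In the same way, a node of
$B_j$ lies in a component of height at least $K+o_j$, and we call it displaced
if the height is larger. At most $96$ right nodes are displaced.

\emph{Step 3: the special nodes.} Let $T_i$ be the union of $A_i$,
$B_{\tau(i)}$, and the special nodes of $C_i$. Consider the sum of the left
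deficits in $C_i$. Without displaced nodes, the ordinary nodes would contribute
$e_i+2c$. Each displaced node changes this contribution by at most $9+2=11$.
Each special left node $x\in C_i$ contributes $\lambda(x)+o_i$. Since
$0\le o_ir_{i+1}\le42$, the sum differs from
\[
  H+2c+(\text{total weight of the left items of }T_i)
\]
by at most $42+96\cdot11+28\cdot9=1350$. The same estimate holds on the right.
The two sums of deficits are equal, so the imbalance of $T_i$ is at most $2700$
in absolute value.

By property~2, $T_i$ is a union of blocks from one of the two partitions. It
contains $A_i$ and no other $A_j$, so it is $P_i$ or $Q_i$. The sets $T_i$ are
pairwise disjoint, while every $P_i$ meets every $Q_j$. Hence either $T_i=P_i$
for all $i$, or $T_i=Q_i$ for all $i$.

\emph{Step 4: no node is displaced.} By Eq.~\eqref{eq:shape}, the block $T_i$
has the same width and height as $C_i$. It also has the same special nodes. So
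$C_i$ has exactly $\card{A_i}$ ordinary left nodes. Since $A_3\subseteq C_3$,
the ordinary left nodes of $C_3$ are exactly those of $A_3$. This forces
$A_2\subseteq C_2$, then $A_1\subseteq C_1$, and then $A_0\subseteq C_0$. The
same argument, in order of decreasing height, gives $B_{\tau(i)}\subseteq C_i$.
Thus $C_i=T_i$ for all $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the graphs of Proposition~\ref{prop:graphs}, and set $N\doteq4K+18$,
$M\doteq W+9$, and $D\doteq2H+9$. All left degrees are at most $M$, so
$M\ge m/N$. As $N$ and $D$ are constants, $M>4(N^2D+1)^2$ for all sufficiently
large $m$. In $\Gb$, each left node has deficit at most $H$ in its component.
Any two left nodes of a component thus have at least $W-2H=M-D$ common
neighbors, and Lemma~\ref{lem:components} applies with $G'=\Gb$.

Let $G$ have the degree sequences of $\Gb$ and at least $\bfc{\Gb}-m/(4N)$
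butterflies. Since $m/(4N)\le M/4$, the graph $G$ has four components. By
Lemma~\ref{lem:rigid}, they are the $P_i$ or the $Q_i$, and we say that $G$ has
type $P$ or type $Q$ accordingly.

A graph of type $P$ has a component with $K+W$ nodes, namely $P_0$. In a graph
of type $Q$, each component has $K+W+6$ or $K+W+12$ nodes. Graphs of different
types are therefore not isomorphic. In particular $\Gb$ and $\Ge$ are not
isomorphic, and a sequence as in the statement starts with type $P$ and ends
with type $Q$.

Some BSO in the sequence takes a graph of type $P$ to a graph of type $Q$. An
edge common to these two graphs would have both endpoints in one set
$P_i\cap Q_j$. By Eq.~\eqref{eq:table}, no such set contains both a left node
and a right node. The two graphs have no edge in common, so this BSO has size
$m$.
\end{proof}

\section{Bipartite Graph Generator}\label{app:generator}

This appendix proves Proposition~\ref{prop:graphs}. We choose the weights, build
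two graphs of constant size, and then enlarge them so that they have $m$ edges
and equally many butterflies. Encoding a number-partition problem in the degrees
is a familiar device in hardness proofs (see, e.g., Ref.~\cite{erdosmiklos}).
Here we need an instance with just two solutions, which a standard genericity
argument provides. There are $64$ items, and their arrangement into blocks does
not depend on $K$ or $W$.

\begin{lemma}\label{lem:weights}
For each residue $\rho$ modulo $8$, there are positive integer weights on the
items such that:
(i) every block has imbalance zero;
(ii) every union of items with imbalance at most $3000$ in absolute value is a
union of blocks $P_i$ or a union of blocks $Q_i$;
(iii) the total weight $\Lambda$ of the left items is congruent to $\rho$
modulo $8$.
\end{lemma}

\begin{proof}
Let $V\subseteq\mathbb{Q}^{64}$ be the space of weight vectors that satisfy (i).
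It contains a positive vector: give each of the sixteen sets in
Eq.~\eqref{eq:table} total weight $1$, divided equally among its items.

The imbalance of a union $T$ of items is a linear function of the weights.
Suppose that it vanishes on $V$. Then it is a linear combination of the
imbalances of the $P_i$ and the $Q_j$, say with coefficients $\alpha_i$ and
$\beta_j$. For each item of $P_i\cap Q_j$, comparing coefficients shows that
$\alpha_i+\beta_j$ is $1$ if the item lies in $T$, and $0$ otherwise. All
sixteen intersections are nonempty. If neither $\alpha$ nor $\beta$ were
constant, the sums $\alpha_i+\beta_j$ would take at least three values. So one
of them is constant, and $T$ is a union of $P_i$'s or a union of $Q_j$'s.

For every other $T$, the imbalance vanishes only on a proper subspace of $V$.
The positive vectors form a nonempty open subset of $V$, which finitely many
proper subspaces cannot cover. After clearing denominators, we obtain a positive
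integer vector $\lambda^\circ\in V$ for which all these other imbalances are
nonzero integers.

Let $\mu$ give weight $1$ to $A_2$, $B_0$, $B_1$, $B_2$, the node of $X_0$, and
one node of $X_1$, and weight $0$ to all other items. Eq.~\eqref{eq:table} shows
that $\mu\in V$. Its total weight on each side is $3$. For $0\le j\le7$, the
vector $4000\lambda^\circ+j\mu$ satisfies (i). It satisfies (ii) because
$4000-21>3000$. Its total left weight is congruent to $3j$ modulo $8$, and this
takes every residue.
\end{proof}

The \emph{join} $J\vee F$ of two disjoint bipartite graphs is obtained by adding
all edges from the left nodes of each to the right nodes of the other. For a
bipartite graph $J$, let $p_L(J)$ and $p_R(J)$ be the sums of
$\binom{\dg{v}}{2}$ over its left nodes and over its right nodes, respectively.

\begin{lemma}\label{lem:join}
Let $J$ have height $k$, width $w$, and $e$ edges. Let $F$ have height $k'$,
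width $w'$, and $e'$ edges. Then
\begin{align*}
  \bfc{J\vee F}={}&\bfc{J}+\bfc{F}
   +\binom{k}{2}\binom{w'}{2}+\binom{k'}{2}\binom{w}{2}\\
  &+w'p_R(J)+w\,p_R(F)+k'p_L(J)+k\,p_L(F)+ee' .
\end{align*}
\end{lemma}

\begin{proof}
The left pair of a butterfly lies in $J$, lies in $F$, or is split between them,
and the same holds for its right pair. The first four terms count the
butterflies in which neither pair is split. The next two count those in which
only the right pair is split, and the following two those in which only the left
pair is split. A butterfly with both pairs split corresponds to a choice of one
edge of $J$ and one edge of $F$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:graphs}]
Fix one weighting from Lemma~\ref{lem:weights} for each residue modulo $8$. Fix
an integer $H$ with $H\ge\Lambda+200$ for all eight of them. By (i), the right
items also have total weight $\Lambda$, so each weighting has property~2.
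Moreover $H-42\le e_i,f_i\le2H$.

\emph{Step 1: two graphs of constant size.} Let $K_0\doteq2H+7$. For each
weighting, consider the set sizes and degrees of properties 1 and~3 with
$K=W=K_0$ and $c=0$, ignoring the lower bounds $K/4$ and $W/4$. They are well
defined, since $\card{A_i},\card{B_i}\ge2H$. We realize these degrees inside
each block.

By Eq.~\eqref{eq:shape}, every ordinary node has deficit $0$ or $1$ in each
block that contains it. Write $\lambda(X_i)$ and $\lambda(Y_i)$ for the total
weights of these sets. In $P_i$, the sums of the left and of the right deficits
are
\[
  e_i+\lambda(X_i)+r_io_i\qquad\text{and}\qquad f_i+\lambda(Y_i)+r_io_i .
\]
In $Q_i$, they are
\begin{align*}
  e_i+\lambda(X_{i+1})+r_{i+1}o_i&=H+\lambda(A_i)+\lambda(X_{i+1}),\\
  f_{i+2}+\lambda(Y_{i+3})+r_{i+3}o_{i+2}&=H+\lambda(B_{i+2})+\lambda(Y_{i+3}).
\end{align*}
In both cases the two sums are equal, by (i).

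Start from the complete bipartite graph on a block. On either side, the deficits
of the special nodes total at most $\Lambda+13\cdot9<H-42$. So we can delete
node-disjoint stars, one centered at each special node, whose leaves are
ordinary nodes of deficit $1$ and whose number of edges is the deficit of the
center. As the two sums of deficits are equal, the same number of ordinary nodes
of deficit $1$ remain unused on each side. Delete a perfect matching between
them. Every node of the block now has its prescribed degree.

Doing this on the four $P_i$ gives a graph $J_{\mathrm b}$, and doing it on the
four $Q_i$ gives a graph $J_{\mathrm e}$ with the same degree sequences. Fix
these two graphs for each weighting, and let
$\Delta\doteq\bfc{J_{\mathrm b}}-\bfc{J_{\mathrm e}}$. Now fix an integer
$K>36H+300$ such that $K/9\ge2\card{\Delta}+3$ for all eight weightings.

\emph{Step 2: enlarging the blocks.} Take any of the weightings, and any
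integers $W\ge K$ and $c$ with $K/9\le c\le2K/3$. Add $k'\doteq K-K_0$ new nodes
to each $A_i$ and $w'\doteq W-K_0$ new nodes to each $B_i$. In each of these
eight sets, mark $c$ of the new nodes. This is possible because $K_0\le K/3$.

In each block, choose a $2$-regular bipartite graph $Z$ on the $2c$ marked
nodes. Let $F$ be the complete bipartite graph on the new nodes of the block,
with the edges of $Z$ removed. Join $F$ to the graph built on that block in
Step~1. The four blocks $P_i$ give $\Gb$, and the four blocks $Q_i$ give $\Ge$.

Old nodes keep their deficits, marked nodes have deficit $2$, and the other new
nodes have deficit $0$. Each $A_i$ has at least $K-7-2H-2K/3\ge K/4$ nodes of
deficit $0$, and likewise each $B_i$ has at least $W/4$. So properties 1 and~3
hold. Each block has a node of deficit $0$ on each side and is therefore
connected, which gives property~4.

\emph{Step 3: matching the numbers of butterflies.} Apply Lemma~\ref{lem:join}
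to each block. The eight graphs $F$ have the same height, the same width, and
the same degrees up to relabeling. The graphs $J_{\mathrm b}$ and
$J_{\mathrm e}$ have the same degree sequences, the same set of four block
heights, and the same set of four block widths. Hence each term in
Lemma~\ref{lem:join} other than $\bfc{J}$ and $\bfc{F}$ has the same sum over
the $P_i$ as over the $Q_i$.

To compute $\bfc{F}$, take two distinct marked left nodes with $j$ common
neighbors in $Z$. They have $w'-4+j$ common neighbors in $F$, and
\[
  \binom{w'-4+j}{2}=\binom{w'-4}{2}+j(w'-4)+\binom{j}{2}.
\]
Over all such unordered pairs, the values $j$ sum to $c$, and the values
$\binom j2$ sum to $\bfc{Z}$. For any other pair of left nodes, the number of
common neighbors in $F$ does not depend on $Z$. So $\bfc{F}-\bfc{Z}$ is the same
in all eight blocks, and
\[
  \bfc{\Gb}-\bfc{\Ge}=\Delta+\sum_{i=0}^3\bfc{Z_{P_i}}-\sum_{i=0}^3\bfc{Z_{Q_i}},
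\]
where $Z_T$ is the graph chosen in the block $T$. For any integer $\ell$ with
$0\le\ell\le(c-3)/2$, we obtain $\bfc{Z}=\ell$ from $\ell$ disjoint $4$-cycles
and one cycle of length $2(c-2\ell)\ge6$. Take $\ell=\card{\Delta}$ in $Q_0$ if
$\Delta\ge0$, or in $P_0$ if $\Delta<0$, and take $\ell=0$ in the other seven
blocks. This gives property~5.

\emph{Step 4: the number of edges.} We have $\sum_io_i^2=126$,
$\sum_io_ir_i=162$, and $\sum_io_ir_{i+1}=90$. The number of edges of $\Gb$, and
hence of $\Ge$, is therefore
\[
  \sum_{i=0}^3\bigl[(K+o_i)(W+o_i)-e_i-\lambda(X_i)-r_io_i-2c\bigr]
  =(4K+18)W+18K+54-4H-\Lambda-8c .
\]
Given $m$, choose the integer $W$ for which
\[
  z\doteq(4K+18)W+18K+54-4H-m
\]
satisfies $K\le z<5K+18$. For sufficiently large $m$, we have $W\ge K$. Choose
the weighting with $\Lambda\equiv z\pmod8$, and set $c\doteq(z-\Lambda)/8$. Then
\[
  K/9\le(K-H)/8\le c\le(5K+18)/8\le2K/3,
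\]
so Steps 2 and~3 apply, and the resulting graphs have exactly $m$ edges.
\end{proof}

\section{The State Space of the Example}\label{app:example}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Let $G$ have the degree sequences of $G_0$. Call an edge \emph{heavy} if both
its endpoints are heavy, and let $h$ be the number of heavy edges. For an edge
$(u,a)$, let $\nu(u,a)$ be the number of pairs in $\Gamma(a)\times\Gamma(u)$
that are not edges. Counting the paths of length three by their middle edge
gives
\[
  \sum_{(u,a)\in E}(\dg{u}-1)(\dg{a}-1)=4\bfc{G}+\sum_{(u,a)\in E}\nu(u,a).
\]
Write $\dg{u}=t+\chi_u$ and $\dg{a}=s+\chi_a$, where $\chi$ indicates the heavy
nodes. Expanding the left-hand side shows that it equals $h$ plus a quantity
determined by the degree sequences. In $G_0$, both $h$ and all values of $\nu$
are zero. Hence
\begin{equation}\label{eq:example}
  4\bigl(\bfc{G}-\bfc{G_0}\bigr)=h-\sum_{(u,a)\in E}\nu(u,a).
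\end{equation}

Let $(u,a)$ be a heavy edge. The set $\Gamma(a)$ has $s+1$ nodes, so it contains
a light node. That node has degree $t$ and cannot be adjacent to all $t+1$ nodes
of $\Gamma(u)$. Thus $\nu(u,a)\ge1$. By Eq.~\eqref{eq:example},
$\bfc{G}=\bfc{G_0}$ if and only if $\nu$ equals $1$ on the heavy edges and $0$
on all other edges. Each $G_{x,y}$ satisfies this condition.

Conversely, suppose that $G$ satisfies it. If $h=0$, each heavy node must be
adjacent to all light nodes of the other side. This accounts for all edges, so
$G=G_0$. Otherwise, take a heavy edge $(u,a)$, and let $(x,y)$ be the unique
non-edge in $\Gamma(a)\times\Gamma(u)$. The $s$ nodes of
$\Gamma(a)\setminus\{x\}$ each have $t+1$ neighbors in $\Gamma(u)$. They are
therefore all the heavy left nodes, and they have no other neighbors. So $x$ is
light, and its $t$ neighbors also lie in $\Gamma(u)$. The same reasoning applies
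on the right, so $\Gamma(a)\cup\Gamma(u)$ is a component. There remain $s$ left
nodes of degree $t$ and $t$ right nodes, which must form a $K_{s,t}$. Thus
$G=G_{x,y}$.

Finally, the edges that $G_{x,y}$ shares with $G_0$ are exactly the $t$ edges at
$x$ and the $s$ edges at $y$. In particular the graphs $G_{x,y}$ are distinct.
By Fact~\ref{fact:bso}, a BSO from $G_0$ to any of them has size $m-s-t=2st$.
\end{proof}

\end{document}
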